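# Sharp Settling Times for Averaged Sliding-Mode Nash Equilibrium Seeking in Quadratic Potential and Duopoly Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the settling-time estimate of Rodrigues, Oliveira, Krstić and Başar for sliding-mode Nash equilibrium seeking can be freed from the unknown payoffs. We study their average system with $N$ players and scalar actions, and compare its settling time with the least time $\rho$ allowed by the players' speed limits. In quadratic games with a strictly concave weighted potential, the settling time is at most $(2^N-1)\rho$, whatever the Hessian and the gains. An example shows that this constant is optimal for every $N$. For quadratic duopolies whose game matrix $H$ has negative diagonal and positive determinant, the optimal constant is $\max\{3,\sqrt{\det H/(H_{11}H_{22})}\}$. For diagonally stable quadratic games with $N\ge2$ and sector constant at most $\sigma$, it is $(2\sigma)^{\Theta(N)}$. The result for quadratic potential games carries over, up to a small residual, to a filtered loop that measures only payoffs.

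## I. INTRODUCTION

In Nash equilibrium seeking (NES), the players of a noncooperative game must reach an equilibrium without knowing their payoff functions. Extremum seeking makes this possible by extracting marginal payoffs from sinusoidal probing [7].

Rodrigues, Oliveira, Krstić and Başar [14] proposed passing these estimates through relays. For quadratic duopolies satisfying a diagonal dominance condition, they showed that the resulting average system settles in finite time. Their bound is the norm of the initial pseudogradient divided by the dominance margin. It depends on the Hessian, which the players do not know, and it diverges as the margin closes.

Other guarantees also need model information. Relay systems converge under the hypothesis of diagonal stability [9], [16], but the corresponding Lyapunov estimate deteriorates with the conditioning of the matrix. The estimates in [4] require a known polytope of matrices. The fixed-time NES bound in [13] requires a curvature or monotonicity constant.

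The closest results come from gradient flows. In a quadratic potential game, the relay system is the gradient flow of a norm. Bungert, Burger, Chambolle and Novaga [3] bound the extinction time of such flows from below by the dual norm of the initial state, and from above through a Poincaré constant. They obtain equality with the dual norm under an additional spectral hypothesis. For Euclidean gradient flow on convex quadratics, the worst ratio of path length to initial distance has order $\sqrt N$ [8]. Exponential and doubly exponential lower bounds for other learning rules, in finite potential games, are given in [1].

We show that the Hessian can be removed from the settling-time bound in quadratic potential games, and that the exact price is the factor $2^N-1$ (Theorem 1). The proof gives a sharp finite-dimensional converse to the lower bound in [3], which to our knowledge is new. We then solve the problem for all nonsingular quadratic duopolies (Theorem 2) and quantify the cost of departing from a potential game (Theorem 3). Finally, we show that quadratic payoffs are essential to Theorem 1: for duopolies with a general concave potential, the constant rises from 3 to 7 (Theorem 4).

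## II. $N$-PLAYER GAME WITH QUADRATIC PAYOFFS: GENERAL FORMULATION

Player $i$ chooses $\theta_i\in\mathbb R$ and receives a quadratic payoff $J_i(\theta)$. Let $H_{ij}=\partial^2J_i/\partial\theta_i\partial\theta_j$. We assume that $H_{ii}<0$ and that $H$ is nonsingular. There is then a unique Nash equilibrium $\theta^*$, and the pseudogradient $G_i=\partial J_i/\partial\theta_i$ is
$$G(\theta)=H(\theta-\theta^*).$$
Every such $H$ arises from a game, for example from $J_i=\frac12H_{ii}\theta_i^2+\theta_i\sum_{j\ne i}H_{ij}\theta_j$.

### A. Nash Equilibrium Seeking via Sliding Modes

In [14], player $i$ applies $\theta_i=\hat\theta_i+a_i\sin\omega_it$ and measures $y_i=J_i(\theta)$. It updates $\hat\theta_i$ through a relay of gain $K_i>0$, driven by $(2/a_i)y_i\sin\omega_it$. The average system studied there is
$$\dot{\hat\theta}_i\in K_i\operatorname{Sgn}\big(G_i(\hat\theta)\big),\qquad i=1,\dots,N,\tag{1}$$
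where $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}(0)=[-1,1]$.

Passing to (1) requires a filter before the relay. Indeed, while $y_i>0$, the unfiltered input has the sign of $\sin\omega_it$, whatever the gradient is. Our theorems concern (1), and Section III-E treats a filtered loop.

Solutions are absolutely continuous and satisfy the inclusion almost everywhere. We use a standard fact [6, §7]. If an inclusion has a bounded, upper semicontinuous right-hand side with nonempty compact convex values, then solutions exist on $[0,\infty)$, and locally uniform limits of solutions are solutions.

### B. Scaled Closed-Loop System

Set $x_i=(\hat\theta_i-\theta_i^*)/K_i$ and $K=\operatorname{diag}(K_i)$. For any positive diagonal matrix $D$, system (1) becomes
$$\dot x=-u,\qquad u\in\operatorname{Sgn}(Ax),\qquad A=-KDHK.\tag{2}$$
If $x(t)$ is a solution, so is $rx(t/r)$ for $r>0$. Define
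$$\rho=\|x(0)\|_\infty=\max_i\frac{|\hat\theta_i(0)-\theta_i^*|}{K_i},\qquad t_s=\inf\{t:\ x\equiv0\text{ on }[t,\infty)\}.$$
No law with $|\dot{\hat\theta}_i|\le K_i$ can reach $\theta^*$ before time $\rho$.

If $HK$ is strictly row diagonally dominant, as in [14], then $t_s=\rho$. Indeed, $(Ax)_i$ then has the sign of $x_i$ whenever $|x_i|=\|x\|_\infty>0$, so $\|x\|_\infty$ decreases at unit rate. Players who do not know $H$ cannot choose their gains to enforce dominance, so we use a hypothesis that is independent of the gains.

**Assumption 1.** For some positive diagonal $D$ and some $\sigma\ge1$, the matrix $A$ satisfies $|x|_A^2:=x^TAx>0$ for $x\neq0$, and
$$|y^TAx|\le\sigma|x|_A|y|_A\qquad\text{for all }x,y.\tag{3}$$

Inequality (3) is the strong sector condition [10]. It is invariant under congruence, and hence under changes of $K$. Let $A_s$ and $A_a$ be the symmetric and skew parts of $A$. The least constant in (3), which we call the sector constant, is
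$$\sqrt{1+\|W\|_2^2},\qquad W=A_s^{-1/2}A_aA_s^{-1/2}.\tag{4}$$
Thus Assumption 1 holds for some $\sigma$ exactly when $H$ is diagonally stable, which is Rosen's condition [15] for these games. It holds with $\sigma=1$ exactly when the game has a strictly concave weighted potential [12].

Let $\tau(N,\sigma)$ be the supremum of $t_s/\rho$ over all games satisfying Assumption 1 and all solutions with $\rho>0$. It is the same for every fixed $K$, since any admissible $A$ is obtained from $H=-K^{-1}AK^{-1}$.

We use the classical Lyapunov function $V=\|Ax\|_1$ [9], [16]. The derivative of $(Ax)_i$ vanishes almost everywhere on its zero set, so
$$\dot V=u^TA\dot x=-|u|_A^2\quad\text{a.e.}\tag{5}$$
In particular, under Assumption 1, a solution that reaches the origin stays there.

## III. SETTLING-TIME ANALYSIS

### A. Potential Games

The next theorem gives the optimal bound that is independent of the Hessian.

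**Theorem 1.** Suppose that Assumption 1 holds with $\sigma=1$. Then every solution of (2) satisfies
$$t_s\le(2^N-1)\rho,\qquad \sup_{t\ge0}\|x(t)\|_\infty\le2^{N-1}\rho.\tag{6}$$
For every $N$ and every fixed choice of gains, neither constant can be lowered. In particular, $\tau(N,1)=2^N-1$.

The upper bound is proved by removing one dimension at a time. A projection of a cube need not be a cube, so the induction must allow general velocity sets. The comparison of two trajectories below uses the standard monotonicity estimate [2].

**Lemma 1.** Let $\mathcal C=-\mathcal C$ be a compact convex set with nonempty interior in an $n$-dimensional inner product space. Let $\varphi(z)=\max_{v\in\mathcal C}\langle v,z\rangle$, and let $\partial\varphi(z)$ be the set of maximizers. If $\dot z\in-\partial\varphi(z)$ and $z(0)\in\rho\,\mathcal C$, then $z(t)=0$ for all $t\ge(2^n-1)\rho$.

*Proof:* We use induction on $n$, the case $n=0$ being trivial. Let $e$ minimize $\varphi$ on the unit sphere, and put $\lambda=\varphi(e)>0$. Then
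$$\varphi(z)\ge\lambda|z|\ \text{ for all }z,\qquad |\langle v,e\rangle|\le\lambda\ \text{ for all }v\in\mathcal C.\tag{7}$$
Since $\frac{d}{dt}\frac12|z|^2=-\varphi(z)$, the norm $|z|$ decreases at rate at least $\lambda$ until it vanishes, and then remains zero.

Let $P$ be the orthogonal projection onto $e^\perp$. The support function of $P\mathcal C$ is the restriction of $\varphi$ to $e^\perp$. Let $w$ solve the inclusion in $e^\perp$ associated with $P\mathcal C$, starting from $w(0)=Pz(0)\in\rho P\mathcal C$. By induction, $w(t')=0$ at $t'=(2^{n-1}-1)\rho$.

At almost every time, $\dot z=-u$ and $\dot w=-Pv$ for some $u,v\in\mathcal C$ with $\langle u,z\rangle=\varphi(z)$ and $\langle v,w\rangle=\varphi(w)$. These vectors satisfy
$$\langle u-v,z-w\rangle=[\varphi(z)-\langle v,z\rangle]+[\varphi(w)-\langle u,w\rangle]\ge0.$$
Using $Pv=v-\langle v,e\rangle e$ and (7), we obtain
$$\frac{d}{dt}\frac12|z-w|^2=-\langle u-v,z-w\rangle-\langle v,e\rangle\langle e,z-w\rangle\le\lambda|z-w|.$$
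Moreover, $|z(0)-w(0)|=|\langle z(0),e\rangle|\le\lambda\rho$. Hence $|z(t)-w(t)|\le\lambda(\rho+t)$, and therefore $|z(t')|\le\lambda(\rho+t')$.

Since $|z|$ decreases at rate at least $\lambda$, the remaining time is at most $\rho+t'$. Thus $z$ vanishes by time $2t'+\rho=(2^n-1)\rho$. $\square$

*Proof of Theorem 1:* The matrix $A$ is symmetric and positive definite. Apply Lemma 1 with $\langle x,y\rangle=x^TAy$ and $\mathcal C=[-1,1]^N$. Then $\varphi(x)=\|Ax\|_1$ and $\partial\varphi(x)=\operatorname{Sgn}(Ax)$, which proves the first bound. For $t\le t_s$, the speed limits give
$$\|x(t)\|_\infty\le\min\{\rho+t,\ t_s-t\}\le\tfrac12(\rho+t_s),$$
which proves the second.

For sharpness, we construct a game in which each player, while returning to equilibrium, drives all later players away from it. Fix $\delta\in(0,1)$ and $0<\epsilon<\delta/(N2^N)$. Let $B$ have diagonal entries $1$ and off-diagonal entries $-1/N$. Put $E=\operatorname{diag}(\epsilon,\dots,\epsilon^N)$ and $A=EBE$. This matrix is symmetric and positive definite, and
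$$\epsilon^{-2j}(Ax)_j=x_j-\frac1N\sum_{i\ne j}\epsilon^{i-j}x_i.\tag{8}$$
Start from $x(0)=(1,\dots,1)$, so that $\rho=1$.

The solution stays nonnegative. To see this, let $m=\min_j(Ex)_j$. If $m<0$, every minimizing index satisfies $(BEx)_j\le m/N<0$, and hence $\dot x_j=1$. Thus $\dot m>0$ almost everywhere on $\{m<0\}$, so $m$ cannot become negative.

Put $t_k=(2^k-1)(1-\delta)$. We claim that, for $0\le k<N$,
$$x_j(t)=1+t\qquad\text{for }j>k,\quad 0\le t\le t_k.\tag{9}$$
This is trivial for $k=0$. If it holds for $k$, the speed limit gives
$$x_{k+1}(t)\ge1+2t_k-t\ge\delta\qquad\text{on }[t_k,t_{k+1}].\tag{10}$$
On this interval, the right-hand side of (8) is at most $2^N-\delta/(N\epsilon)<0$ for every $j>k+1$. These players keep moving upward at unit speed, which completes the induction.

Taking $k=N-1$ in (9) and (10) gives $x_N(t_{N-1})\ge(1-\delta)2^{N-1}$ and $x_N(t_N)\ge\delta$. Hence $t_s>(1-\delta)(2^N-1)$. Letting $\delta\to0$ proves sharpness. $\square$

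The doubling in this example resembles Wilkinson's example of growth in Gaussian elimination [17].

### B. Duopoly Games

For two players, the potential structure can be dropped and the constant can still be found exactly.

**Theorem 2.** Let $N=2$ and $q=H_{12}H_{21}/(H_{11}H_{22})$. If $q>1$, there are solutions starting arbitrarily close to the equilibrium that do not converge to it. If $q<1$, every solution satisfies
$$t_s\le\max\{3,\sqrt{1-q}\}\,\rho.\tag{11}$$
For each $q<1$ and each fixed choice of gains, the constant in (11) is optimal over the games with that value of $q$. Moreover, $\tau(2,\sigma)=\max\{3,\sigma\}$.

*Proof:* After positive row scalings, the switching functions are
$$g_1=x_1-b_1x_2,\qquad g_2=x_2-b_2x_1,\qquad b_1b_2=q.$$
Replacing $x_2$ by $-x_2$ changes the signs of both $b_i$.

If $q>1$, we can choose $D$ so that $A$ is symmetric and indefinite. Then $\frac{d}{dt}x^TAx=-2\|Ax\|_1\le0$, so a solution starting with $x^TAx<0$ cannot converge to zero. From now on, let $q<1$.

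*Case 1: $\min_i|b_i|\le1$.* By symmetry, assume $0\le b_1\le1$ and $g_1(0)\ge0$. Since $\dot g_1=-u_1+b_1u_2$, the quantity $|g_1|$ is nonincreasing. Thus $g_1$ is positive on an initial interval, possibly empty, and zero afterwards.

Consider a time $t>\rho$ with $x(t)\ne0$. If $g_1(t)>0$, then $x_1(t)=x_1(0)-t<0$, and
$$b_1x_2=x_1-g_1<0,\qquad b_1g_2=(1-q)x_1-g_1<0.$$
If $g_1(t)=0$, then $x_2\ne0$ and $g_2=(1-q)x_2$. In both situations $x_2g_2>0$, so $|x_2|$ decreases at unit rate. Consequently, $t_s\le\rho+|x_2(\rho)|\le3\rho$.

*Case 2: $|b_1|,|b_2|>1$.* Since $q<1$, the signs are opposite. Write $b_1=b$ and $b_2=-c$ with $b,c>1$, and choose
$$A=\begin{bmatrix}c&-bc\\ bc&b\end{bmatrix},\qquad V=c|g_1|+b|g_2|.\tag{12}$$
If $g_1=0$ and $x\ne0$, then $|u_2|=1$ and $\dot g_1=-u_1+bu_2\ne0$. Such times therefore form a null set. The same holds for $g_2$. By (5), $\dot V=-(b+c)$ almost everywhere before settling, so
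$$t_s=\frac{V(0)}{b+c}.\tag{13}$$
The convex function $V$ attains its maximum on $[-1,1]^2$ at a vertex, and this maximum is $2bc+|b-c|$. By the Cauchy–Schwarz inequality,
$$2bc+|b-c|\le\sqrt{1+bc}\,\sqrt{4bc+(b-c)^2}=\sqrt{1-q}\,(b+c).$$
This proves (11).

For sharpness, start from $x(0)=(1,1)$. First take $b_1=q\epsilon$ and $b_2=1/\epsilon$, with $0<2\epsilon<\delta<1$. On $[0,1-\delta]$ we have $x_1\ge\delta$ and $x_2\le2$, so $g_2<0$. Hence $x_2(1-\delta)=2-\delta$ and $t_s\ge3-2\delta$.

Next, if $s:=\sqrt{1-q}>2$, take
$$b=s+1,\qquad c=s-1.\tag{14}$$
Then $V(0)=2s^2$, and (13) gives $t_s=s$. By (4), the matrix (12) has sector constant $s$. Together with Theorem 1, this shows $\tau(2,\sigma)\ge\max\{3,\sigma\}$.

Conversely, Assumption 1 implies
$$0<1-q=\frac{\det A}{A_{11}A_{22}}\le\frac{\det A}{\det A_s}=1+\|W\|_2^2\le\sigma^2,$$
so (11) gives the reverse inequality. $\square$

### C. Diagonally Stable Games

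Theorem 2 shows that diagonal stability alone gives no uniform bound. The next result shows that the sector constant is the only further information needed.

**Theorem 3.** For all $N\ge1$ and $\sigma\ge1$,
$$\max\{2^N,\sigma^{\lfloor N/3\rfloor}\}\le1+\tau(N,\sigma)\le(10\sigma)^{2N}.\tag{15}$$
Together with Theorem 2, this gives $\log\tau(N,\sigma)=\Theta(N\log2\sigma)$ for $N\ge2$, with absolute implied constants.

*Proof:* *Upper bound.* We show that a longer transient would produce $N+1$ linearly independent velocities. Scale to $\rho=1$ and start the clock at $t=1$, so that $\|x(t)\|_\infty\le t$. Put $R=100\sigma^2$, and suppose that $x\ne0$ throughout $[1,R^N]$.

Let $s_0=1$, and choose any $u^0\in\operatorname{Sgn}(Ax(1))$. For $k=1,\dots,N$, equation (5) provides a time $s_k\in[R^{k-1},R^k]$ and a vector $u^k\in\operatorname{Sgn}(Ax(s_k))$ with
$$|u^k|_A^2\le\frac{V(R^{k-1})}{R^k-R^{k-1}}.$$
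Define
$$\Gamma_{jk}=\frac{(u^k)^TAx(s_j)}{V(s_j)},\qquad 0\le j,k\le N.$$
This matrix has size $N+1$ and rank at most $N$. Its diagonal entries equal $1$, and all its entries lie in $[-1,1]$.

For $k>j$, we have $V(R^{k-1})\le V(s_j)$. Also, $|x(s_j)|_A^2\le\|x(s_j)\|_\infty V(s_j)\le R^jV(s_j)$. Hence (3) gives
$$|\Gamma_{jk}|\le\sigma\sqrt{\frac{R^j}{R^k-R^{k-1}}}\le\sqrt{\tfrac{100}{99}}\;\sigma\,(10\sigma)^{-(k-j)}.$$
Consider the similar matrix with entries $3^{k-j}\Gamma_{jk}$. In each row, the absolute values to the left of the diagonal sum to less than $\sum_{m\ge1}3^{-m}=\frac12$. Those to the right sum to at most
$$\sqrt{\tfrac{100}{99}}\;\frac{3\sigma}{10\sigma-3}\le\sqrt{\tfrac{100}{99}}\cdot\frac37<\frac12.$$
This matrix is strictly diagonally dominant, hence nonsingular, which is a contradiction. In the original clock, $1+t_s\le R^N$.

*Lower bound.* Theorem 1 gives the term $2^N$, which also covers $\sigma\le8$. For $\sigma>8$, put $s=\sigma-1$. Take the duopoly (12), (14), and add a third player with
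$$\dot z\in-\operatorname{Sgn}(z-Lg_1).$$
We claim that there are a constant $L$ and a neighborhood $U$ of $(1,1,1)$ with the following property. Every solution starting in $U$ settles at a finite time greater than $s$, and $z>0$ until then.

Otherwise, take failing solutions with $L\to\infty$ and initial states tending to $(1,1,1)$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. The limiting pair $(x_1,x_2)$ settles at time $s$, and $g_1\ne0$ almost everywhere before then. Wherever $g_1\ne0$, the limit satisfies $\dot z=\operatorname{sgn}g_1=-\dot x_1$. Therefore $z=2-x_1$ on $[0,s]$. For $t>0$,
$$x_1=\frac{g_1+bg_2}{s^2}\le\frac{V(t)}{s^2}<2.$$
Thus $z>0$ on $[0,s]$. Since $z(s)=2$, it is also positive on $[s,s+1]$.

Far enough along the subsequence, $z$ is therefore positive on $[0,s+1]$, while the pair settles before $s+1$ by (13). Afterwards $z$ decreases to zero at unit speed. These solutions do not fail, which proves the claim.

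We now cascade such triples. Suppose that $m$ triples have a solution from the all-ones vector that settles at a time $T_m$ with $1+T_m\ge\sigma^m$. Suppose also that $p=z_1+\dots+z_m$ is positive on $[0,T_m)$. The claim gives this for $m=1$.

Append another triple starting from $(1,1,1)$, and subtract $L'p$ from each of its three switching functions. Given a small $\delta>0$, choose $L'$ so large that all three are negative on $[0,T_m-\delta]$. The new coordinates equal $1+t$ there. They remain positive up to $T_m$, when they are within $2\delta$ of $1+T_m$. For small $\delta$, the new triple then lies in $(1+T_m)U$.

After $T_m$, we have $p=0$ and the new triple evolves alone. By scaling, its third coordinate stays positive until it settles, and
$$1+T_{m+1}\ge(1+s)(1+T_m)\ge\sigma^{m+1}.$$
Use $\lfloor N/3\rfloor$ triples, and leave any remaining players decoupled and at equilibrium.

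It remains to check Assumption 1. The matrix $B$ of switching functions is block lower triangular, and its diagonal blocks are copies of (12) or the scalar $1$. Let $E$ equal $\epsilon^k$ times the identity on the $k$th block. The row scaling $A=E^2B$ leaves the dynamics unchanged, and $A$ is congruent to $EBE^{-1}$. As $\epsilon\to0$, the latter tends to the block diagonal part of $B$, whose sector constant is $s<\sigma$. By continuity of (4), Assumption 1 holds for small $\epsilon$. $\square$

### D. Nonquadratic Duopolies

In this subsection only, we drop the quadratic hypothesis. The proof below adapts the width method of Manselli and Pucci [11]. The trajectories turn out to be self-contracted in the $\ell_1$ norm, and bounded planar curves of this kind are known to have finite length [5]. The contribution here is the exact constant.

**Theorem 4.** Suppose that a duopoly has a $C^1$ concave weighted potential with a unique maximizer $\theta^*$. Then every solution of (1) satisfies $t_s\le7\rho$. The constant is optimal, even among strongly concave potentials.

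*Proof:* In scaled coordinates, $\dot x\in-\operatorname{Sgn}\nabla f(x)$, where $f$ is convex with unique minimizer $0$. The value of $f$ strictly decreases until the origin is reached, and the solution then stays there.

If $f(y)<f(x)$, then $\nabla f(x)^T(x-y)>0$. Thus one of the two distances $|x_i-y_i|$ decreases at unit rate, and $\|x-y\|_1$ cannot increase. It follows that $\|x(t)\|_1\le2\rho$, and that
$$\|x(r)-x(r')\|_1\le\|x(t)-x(r')\|_1\qquad\text{for }t\le r\le r'.\tag{16}$$

Fix $t<t_s$ and put $n=\nabla f(x(t))$. We claim that some index $i$ with $n_i\ne0$ satisfies $n_i(x_i(r)-x_i(t))\le0$ for all $r>t$. Every displacement $d=x(r)-x(t)$ satisfies $n^Td<0$, which proves the claim if one component of $n$ vanishes. Otherwise, failure would give displacements $d,d'$ with $n_1d_1>0$ and $n_2d_2'>0$. They lie in opposite open quadrants, so $\|d-d'\|_1=\|d\|_1+\|d'\|_1$. This contradicts (16).

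Let $w_i(t)$ be the length of the range of $x_i$ on $[t,\infty)$. For $t>0$ and the index just found, $w_i(t-h)=w_i(t)+h$ for small $h>0$. Both widths are nonincreasing, so $t_s\le w_1(0)+w_2(0)$. By the claim at $t=0$, one coordinate starts at an endpoint of its range, so its width is at most $3\rho$. The other width is at most $4\rho$.

For sharpness, fix a small $\eta>0$. Put $\ell=x_1+\eta x_2$ and $m=x_2-\eta x_1$, and let
$$f=L^3\ell_-^2+L^2m_+^2+L\ell_+^2+\|x\|_2^2,\qquad r_\pm:=\max\{\pm r,0\}.$$
Take a subsequential limit, as $L\to\infty$, of solutions from $(-1,1)$. The dominant terms of $\nabla f$ show that the limit has:

- velocity $(1,1)$ on $\{\ell<0\}$;
- $\dot x_1=1$ on $\{m>0\}$;
- $\dot x_2=-1$ on $\{\ell>0\}$;
- $\dot x_1=-1$ on $\{\ell>0>m\}$.

It therefore crosses $\ell=0$ transversally near $(0,2)$, crosses $m=0$ transversally near $(2,0)$, and reaches $\ell=0$ near $(0,-2)$. All these position errors are $O(\eta)$. For large $L$, the coordinate $x_2$ must thus travel at least $1+4+2-O(\eta)$ before settling. $\square$

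### E. Payoff-Based Closed-Loop System

We return to quadratic games. Let $n_1,\dots,n_N$ be distinct positive integers, and consider
$$\theta_i=\hat\theta_i+a\sin(n_i\omega t),\qquad \dot{\hat\theta}_i\in K_i\operatorname{Sgn}(\hat G_i),\qquad \hat G_i(t)=\frac{\omega}{\pi a}\int_{t-2\pi/\omega}^{t}y_i(r)\sin(n_i\omega r)\,dr.\tag{17}$$
The estimate $\hat\theta$ is held constant during one probing period before $t=0$.

**Corollary 1.** Fix the gains, the integers $n_i$, the initial estimate, and a game satisfying Assumption 1 with $\sigma=1$. Let $\hat\theta^{\rm av}$ solve (1) from the same initial estimate. For sufficiently small $\varepsilon=a+1/(a\omega)$, every solution of (17) satisfies
$$\sup_{t\ge0}\|\hat\theta(t)-\hat\theta^{\rm av}(t)\|=O(\sqrt\varepsilon),$$
$$\|\theta(t)-\theta^*\|=O(\varepsilon)\quad\text{for }t\ge(2^N-1)\rho+O(\sqrt\varepsilon).$$
The implied constants and the threshold on $\varepsilon$ depend on the fixed data.

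*Proof:* Let $x$ and $\bar x$ be the scaled errors of (17) and (1), and let $S$ be the vector of probing signals. While $|x|_A\le|x(0)|_A+1$, we have on the integration window
$$y_i(r)=J_i(\hat\theta(t))+\nabla J_i(\hat\theta(t))^TS(r)+O(a^2+1/\omega).$$
Orthogonality of the sinusoids gives $\hat G_i=G_i(\hat\theta)+O(\varepsilon)$. Thus $u=-\dot x$ satisfies $\|u\|_\infty\le1$ and $u^TAx\ge\|Ax\|_1-C\varepsilon$ for some constant $C$. With $\lambda$ as in (7), the computations in Lemma 1 give
$$\frac{d}{dt}\frac12|x|_A^2\le-\lambda|x|_A+C\varepsilon,\qquad \frac{d}{dt}\frac12|x-\bar x|_A^2\le C\varepsilon.$$
By the first inequality, $|x|_A$ decreases at rate at least $\lambda/2$ whenever it exceeds $2C\varepsilon/\lambda$. In particular, the assumed bound on $|x|_A$ persists. By the second, $|x-\bar x|_A=O(\sqrt\varepsilon)$ up to time $(2^N-1)\rho$, when $\bar x=0$. From that time on, the first inequality and $\|S\|=O(a)$ give both conclusions. $\square$

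Hence the long transient constructed in Theorem 1 also occurs in the payoff-based loop.

## IV. ILLUSTRATIVE EXAMPLE

The following values are computed in closed form. The market of [7], used in [14], has
$$H=\begin{bmatrix}-10&5\\5&-10\end{bmatrix},\qquad \hat\theta(0)-\theta^*=\begin{bmatrix}20/3\\0\end{bmatrix}.$$
For $K_1=K_2=0.6$, the estimate in [14] is $100\sqrt5/9\approx24.8$ s. The average system actually settles at $\rho=100/9\approx11.1$ s.

Now keep $K_1=0.6$ and vary $K_2$. The estimate in [14] diverges as $K_2$ approaches $0.3$ or $1.2$, and it does not apply outside that interval. Theorem 1 gives $t_s\le100/3$ s for every $K_2>0$. The same deadline holds in every strictly concave quadratic potential duopoly with this initial error and these gains.

With ten players, the settling time can approach $1023\rho$, and the scaled error can first grow by a factor approaching $512$.

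## V. CONCLUSIONS

In quadratic games with a strictly concave weighted potential, the average sliding-mode NES system meets a deadline determined by the initial error, the gains and the number of players. The best such deadline is $2^N-1$ times the minimum travel time. Without a potential, dependence on the sector constant is unavoidable, already for two players.

The lower bounds fix the gains before the game is chosen, as the model-free setting requires. They do not address gains tuned to a known Hessian. The exact value of $\tau(N,\sigma)$ for $N\ge3$ and $\sigma>1$ is not determined here.

## REFERENCES

[1] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, "(Doubly) exponential lower bounds for follow the regularized leader in potential games," arXiv:2601.23248, 2026.

[2] H. Brézis, *Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert*. North-Holland, 1973.

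[3] L. Bungert, M. Burger, A. Chambolle, and M. Novaga, "Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals," *Analysis & PDE*, vol. 14, pp. 823–860, 2021.

[4] P. H. S. Coutinho, I. Bessa, V. H. P. Rodrigues, and T. R. Oliveira, "A systematic LMI approach to design multivariable sliding mode controllers," arXiv:2411.10592, 2024.

[5] A. Daniilidis, R. Deville, and E. Durand-Cartagena, "Metric and geometric relaxations of self-contracted curves," arXiv:1802.09637, 2018.

[6] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[7] P. Frihauf, M. Krstić, and T. Başar, "Nash equilibrium seeking in noncooperative games," *IEEE Trans. Automat. Contr.*, vol. 57, pp. 1192–1207, 2012.

[8] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *J. Mach. Learn. Res.*, vol. 22, 2021.

[9] L. Hsu, E. Kaszkurewicz, and A. Bhaya, "Matrix-theoretic conditions for the realizability of sliding manifolds," *Systems & Control Letters*, vol. 40, pp. 145–152, 2000.

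[10] Z.-M. Ma and M. Röckner, *Introduction to the Theory of (Non-Symmetric) Dirichlet Forms*. Springer, 1992.

[11] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geometriae Dedicata*, vol. 38, pp. 211–227, 1991.

[12] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, vol. 14, pp. 124–143, 1996.

[13] J. I. Poveda, M. Krstić, and T. Başar, "Fixed-time Nash equilibrium seeking in time-varying networks," *IEEE Trans. Automat. Contr.*, vol. 68, pp. 1954–1969, 2023.

[14] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and T. Başar, "Sliding-mode Nash equilibrium seeking for a quadratic duopoly game," arXiv:2405.15762, 2024.

[15] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, pp. 520–534, 1965.

[16] V. I. Utkin, *Sliding Modes in Control and Optimization*. Springer, 1992.

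[17] J. H. Wilkinson, "Error analysis of direct methods of matrix inversion," *J. ACM*, vol. 8, pp. 281–330, 1961.
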